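# The Most Crowded Site of a Planar Critical Branching Random Walk: A Deep-Kernel Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A critical branching random walk on $\mathbb Z^2$ that survives for $n$ generations has about $n$ particles in a region of about $n$ sites. How large is the maximal number $V_n$ of particles at one site? For offspring laws with an exponential moment, Lalley and Zheng (2011) placed $V_n$ between the orders $\log n$ and $(\log n)^2$. This work closes the gap and identifies the constant. For their nearest-neighbor model with offspring variance $\sigma^2$, we prove that $V_n/(\log n)^2\to 5\sigma^2/(16\pi)$ in probability, given survival. We also find the exact condition on the offspring tail under which this limit holds, and we determine the number of sites at every lower level of crowding, up to a factor $n^{o(1)}$. The method comes from the analysis of deep graph neural networks. The generating function of the walk, like the kernel of a wide network, alternates a Markov aggregation with a non-linearity that is tangent to the identity. We treat the non-linearity as a higher-order perturbation of the aggregation, which reduces the recursion to a scalar inequality for its total mass.

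## 1 Introduction

Critical branching random walk is the basic model of a spatial population that neither grows nor shrinks on average. Dimension two is its borderline case at a fixed time, because there the population size and the area available to it have the same order. Lalley and Zheng (2011) studied how the particles of generation $n$ share sites, conditionally on survival. Under an exponential moment assumption, they proved that the maximal occupation $V_n$ has order $\log n$ in dimensions three and higher. In the plane they obtained a lower bound of order $\log n$ and an upper bound of order $(\log n)^2$. To our knowledge, the correct order has remained undetermined. The analogous problem for the most visited site of a single planar walk was posed by Erdős and Taylor (1960) and solved by Dembo et al. (2001).

We consider two questions:

- *What is the asymptotic size of $V_n$ in the plane, including the constant?*
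- *For which offspring laws is the answer determined by the variance alone?*

We answer both with an idea of Huang et al. (2022). They study the kernel of an infinitely wide graph convolutional network, which evolves by alternating a Markov transition matrix with an entrywise non-linearity. At the edge of chaos the non-linearity differs from the identity only by a higher-order term, so the Markov chain dictates the behavior at large depth. A critical branching random walk has a recursion of the same form. In the model of Lalley and Zheng, even the averaging rule is the same: the uniform average over a node and its neighbors.

The plane has no spectral gap, so the higher-order term cannot be discarded. We show that it is negligible between depths $\varepsilon j$ and $j$, and we compute how it accumulates over the logarithmically many such windows. Our contributions are as follows.

- We prove that $V_n/(\log n)^2$ converges to an explicit constant $b$, for every symmetric, lazy, finite-range step law. The lower bound needs only a finite offspring variance.
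- We show that this limit holds if and only if the offspring tail is at most $\exp(-(K_c-o(1))\sqrt k)$, for an explicit $K_c$. For tails $\exp(-(K+o(1))\sqrt k)$ with $0<K<K_c$, we find the larger limit that replaces $b$.
- Under the same condition, we show that $n^{1-a+o(1)}$ sites carry at least $ab(\log n)^2$ particles, for each $0<a<1$.

## 2 Background and Preliminaries

We first recall the kernel recursion that motivates the method. We then define the model and list the classical facts that we use.

### 2.1 Kernel Recursions at the Edge of Chaos

In an infinitely wide network with normalized pre-activations, a non-linear layer maps a correlation $c$ to $f(c)$. Here $f$ is a power series with non-negative coefficients and $f(1)=1$ (Daniely et al., 2016). Thus $f$ is the generating function of an offspring law, a correspondence developed by Liang and Tran-Bach (2022). The edge-of-chaos condition $f'(1)=1$ says that this law is critical.

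A graph network inserts an aggregation between such layers. Huang et al. (2022) identify the aggregation as a Markov transition matrix and control $f(c)-c$ as a higher-order error near $c=1$. We use the same decomposition on the other side of the fixed point, $c>1$, where the recursion computes exponential moments. None of their theorems is needed as an input.

### 2.2 Critical Branching Random Walk

Let $\xi$ be a non-negative integer random variable with $\mathbb E\xi=1$ and variance $\sigma^2\in(0,\infty)$. Let $p$ be a symmetric, finitely supported probability distribution on $\mathbb Z^2$, with $p(0)>0$, whose support generates $\mathbb Z^2$. Write $\Gamma$ for its covariance matrix, $p_j$ for its $j$-fold convolution, and $p_*=\max_x p(x)$.

The process starts with one particle at the origin. Each particle is replaced by an independent number of children with the law of $\xi$, and each child takes an independent step with law $p$. Let $Z_n(x)$ be the number of particles at $x$ in generation $n$, and put
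$$|Z_n|=\sum_xZ_n(x),\qquad V_n=\max_xZ_n(x),\qquad G_n=\{|Z_n|>0\}.$$
Our constants are
$$A=\frac1{2\pi\sqrt{\det\Gamma}},\qquad b=\frac{\sigma^2A}{4},\qquad K=\liminf_{k\to\infty}\frac{-\log\mathbb P(\xi\ge k)}{\sqrt k}\in[0,\infty],\qquad K_c=\sqrt{\frac{p_*}{b}}.$$
In the model of Lalley and Zheng, $p$ is uniform on the origin and its four neighbors. Then $b=5\sigma^2/(16\pi)$ and $K_c=4\sqrt\pi/(5\sigma)$.

Throughout, $T=\log n$ and asymptotic notation refers to $n\to\infty$. Constants $c,C>0$ may depend on fixed parameters, but not on $n$.

### 2.3 Classical Facts

The local central limit theorem (Lawler and Limic, 2010) states that
$$\sup_x\Big|\,j\,p_j(x)-A\exp\big(-x^\top\Gamma^{-1}x/(2j)\big)\Big|\to0\quad\text{as }j\to\infty.\tag{1}$$
In particular, for some constant $C_0$ and all $j\ge1$,
$$\|p_j\|_\infty\le\min\{p_*,C_0/j\},\qquad\text{and}\qquad \|p_j\|_2^2=p_{2j}(0)\sim\frac{A}{2j}\quad\text{as }j\to\infty.\tag{2}$$

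The theorems of Kolmogorov and Yaglom hold under finite variance (Kesten et al., 1966). They state that $n\,\mathbb P(G_n)\to2/\sigma^2$, and that $|Z_n|/n$ given $G_n$ converges in law to an exponential variable of mean $\sigma^2/2$. Hence, for $m=o(n)$ and $\eta>0$,
$$\mathbb P(G_n\mid G_{n-m})\to1,\qquad \mathbb P\big(|Z_{n-m}|\ge n^{1-\eta}\mid G_{n-m}\big)\to1.\tag{3}$$

## 3 Aggregation Controls the Occupation of a Single Site

### 3.1 Recursion Formulation

Since $\xi$ need not have exponential moments, we prune the process. Fix $n$. For $0\le j<n$, delete every family born into generation $n-j$ that has more than
$$L_j=(j+1)\sqrt T$$
members, together with its descendants. Denote the resulting occupation numbers in generation $n$ by $\hat Z(x)$, so that $\hat Z(x)\le Z_n(x)$. Define
$$Ph(x)=\sum_yp(y)h(x+y),\qquad \xi_j=\xi\,\mathbf 1\{\xi\le L_j\},\qquad g_j(y)=\mathbb E(1+y)^{\xi_j}-1 .$$
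The recursion that we study is
$$v_{j+1}=g_j(Pv_j).\tag{4}$$

Suppose that it starts at index $r$ from a finitely supported function $v_r=h\ge0$, and consider a particle at $x$ in generation $n-j$ of the pruned process. By the branching property, $1+v_j(x)$ is the expectation of $\prod_w(1+h(X_w))$, where $w$ ranges over its descendants in generation $n-r$ and $X_w$ is the position of $w$. In particular, translation invariance gives
$$v_0=\theta\mathbf 1_{\{0\}}\quad\Longrightarrow\quad \|v_n\|_1=\sum_x\mathbb E\big[(1+\theta)^{\hat Z(x)}-1\big].\tag{5}$$

Taylor's formula gives, for integers $k\ge0$ and real $y\ge0$,
$$(1+y)^k\le1+ky+\tbinom k2y^2e^{ky}.\tag{6}$$
Therefore, for every constant $D$ and every $j<n$,
$$g_j(y)\le y+\frac{\sigma^2}{2}e^{D/\sqrt T}y^2\qquad\text{whenever }0\le y\le\frac{D}{(j+1)T}.\tag{7}$$

### 3.2 Total Mass in the Large Depth

Aggregation preserves the mass $\|v_j\|_1$, so only the quadratic term in (7) can increase it. The next result bounds this increase.

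**Proposition 1 (Growth of the mass).** *Let $0\le r\le r'\le n$ depend on $n$, with $\log(r+1)/T\to s$ and $\log(r'+1)/T\to t$. Fix $u>0$ with $ub(t-s)<1$. Start (4) from a finitely supported $v_r=h\ge0$, depending on $n$, such that*
$$\limsup T\|h\|_1\le u,\qquad \|h\|_\infty=O\Big(\frac1{(r+1)T}\Big).$$
*Then $v_{r'}\le C\,P^{r'-r}h$ pointwise for large $n$, and*
$$\limsup T\|v_{r'}\|_1\le\frac{u}{1-ub(t-s)}.$$

The proof, in Appendix A, compares (4) with pure aggregation between depths $\varepsilon j$ and $j$. It follows that a mass $m$ increases in step $j$ by at most about $\frac{\sigma^2}{2}m^2\|p_j\|_2^2\approx bm^2/j$. This is where the constant $b$ comes from.

The same constant appears in a lower bound, obtained by expanding (4) in powers of $\theta$.

**Proposition 2 (Moments of logarithmic order).** *For fixed $a>0$ and $k=\lceil aT\rceil$,*
$$\sum_x\mathbb E\binom{\hat Z(x)}{k}\ge(bT)^k\,n^{-o(1)}.$$

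**Corollary 1 (Expected number of crowded sites).** *For fixed $a>0$,*
$$\sum_x\mathbb P\big(\hat Z(x)\ge abT^2\big)=n^{-a+o(1)}.$$

Both statements are proved in Appendix B. Conditioning on survival multiplies the last expectation by a factor of order $n$, so the first moment changes behavior at $a=1$.

## 4 Towards the Most Crowded Site

### 4.1 The Maximal Occupation

**Theorem 1 (Asymptotics of the maximal occupation).** *The following statements hold under $\mathbb P(\,\cdot\mid G_n)$.*

1. *For every $\eta>0$, we have $V_n\ge(b-\eta)(\log n)^2$ with probability tending to one.*
2. *$V_n/(\log n)^2\to b$ in probability if and only if $K\ge K_c$. In particular, this convergence holds whenever $\xi$ has a finite exponential moment.*
3. *If the lower limit defining $K$ is a limit and $0<K<K_c$, then $V_n/(\log n)^2\to p_*/K^2$ in probability.*

The two limits correspond to two mechanisms. The value $b$ comes from a gradual concentration of the population over all scales. The value $p_*/K^2$ comes from one very large family in the last generation. The upper bound shows that combining the two gives no gain at leading order.

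### 4.2 The Number of Crowded Sites

Let $N_n(a)$ be the number of sites $x$ with $Z_n(x)\ge ab(\log n)^2$.

**Theorem 2 (Spectrum of crowded sites).** *If $K\ge K_c$ and $0<a<1$, then $\log N_n(a)/\log n\to1-a$ in probability under $\mathbb P(\,\cdot\mid G_n)$.*

The upper bounds in both theorems follow from Proposition 1, after a separate treatment of the last $\lceil T^2\rceil$ generations. For the lower bounds we discard sites whose crowding could be predicted too early. A second application of Proposition 1, started at an intermediate depth, shows that few sites are discarded. A second moment estimate then produces crowded sites with conditional probability $n^{-o(1)}$, and independent subtrees raise this probability to $1-o(1)$. Complete proofs are in Appendices C and D.

## 5 Related Work

**Occupation statistics.** The closest work is Lalley and Zheng (2011), who also use the generating function recursion to bound $V_n$ from above. They further show that the site of a typical particle in the plane carries $O_p(\log n)$ particles. Blath and Mörters (2005) study thick points of super-Brownian motion in dimensions at least three. Berestycki, Hutchcroft and Jego (2023) study thick points of four-dimensional critical branching Brownian motion, for visits accumulated over all times.

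**Multi-scale second moments.** Truncating a count at intermediate scales is a standard tool for logarithmically correlated extremes. We take it from Dembo et al. (2001) and Kistler (2015). Our truncation is placed on a conditional exponential moment, so that its analysis needs only the masses of solutions of (4).

**Marginal non-linearities.** The continuum counterpart of (4) is $\partial_tv=\Delta v+v^2$ in the plane, the critical case of Fujita's blow-up problem (Fujita, 1966; Hayakawa, 1973). The reduction of a marginal non-linearity to a slow equation for an amplitude also appears in the renormalization method of Bricmont et al. (1994).

## 6 Conclusion and Discussion

We have determined the leading asymptotics of the most crowded site of a planar critical branching random walk, together with the exact range of offspring laws for which the limit is $b$. The main tool is the separation of Markov aggregation from a critical non-linearity, carried over from deep graph kernels to a setting without a spectral gap. Our estimates lose factors $n^{o(1)}$, so they do not determine the second-order term of $V_n$ or its fluctuations.

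## A APPENDIX: Proof of Proposition 1

Fix $U>u$ and $B>b$ with $UB(t-s)<1$. Fix $\varepsilon\in(0,1/2)$ with $b/(1-\varepsilon)<B$. Let $D_0$ satisfy $\|h\|_\infty\le D_0/((r+1)T)$, and set
$$M=\frac{2U}{1-UB(t-s)},\qquad D=\max\{4D_0/\varepsilon,\;4C_0M\}.$$
For $j\ge r$ define
$$m_j=\max\{U/T,\|v_r\|_1,\dots,\|v_j\|_1\},\qquad j^-=\max\{r,\lfloor\varepsilon j\rfloor\}.$$
For large $n$ we have $m_r=U/T$. We prove by induction on $j\in[r,r']$ that
$$m_j\le\frac MT,\qquad\|Pv_j\|_\infty\le\frac{D}{(j+1)T}.\tag{8}$$
Assume (8) for all indices in $[r,j)$. All error terms below are uniform in $j$.

**Comparison with aggregation.** By (7), for $r\le l<j$,
$$v_{l+1}\le\Big(1+\frac{C}{(l+1)T}\Big)Pv_l.\tag{9}$$
For any $l\in[r,j]$ we have $\sum_{i=l^-}^{l-1}(i+1)^{-1}\le l/(\lfloor\varepsilon l\rfloor+1)\le1/\varepsilon$. Iterating (9) therefore gives
$$Pv_l\le\big(1+O(1/T)\big)\,P^{\,l+1-l^-}v_{l^-},\qquad r\le l\le j.\tag{10}$$

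**Propagation of the mass.** For $r\le l<j$, summing (7) over sites gives
$$m_{l+1}\le m_l+\big(\sigma^2/2+o(1)\big)\|Pv_l\|_2^2 .$$
Let $Q\ge1/\varepsilon$ be a large integer constant.

If $l\ge Q(r+1)$, then $l^-=\lfloor\varepsilon l\rfloor$ and $l+1-l^-\ge(1-\varepsilon)(l+1)$. By (10) and Young's convolution inequality,
$$\|Pv_l\|_2^2\le(1+o(1))\,m_l^2\,\|p_{l+1-l^-}\|_2^2 .$$
By (2) and the choice of $\varepsilon$, we can fix $Q$ so that $m_{l+1}\le m_l+Bm_l^2/(l+1)$ for large $n$. Consequently,
$$\frac1{m_{l+1}}\ge\frac1{m_l}-\frac B{l+1}.$$

If $r\le l<Q(r+1)$, then (9) and $m_l\ge U/T$ give $1/m_{l+1}\ge1/m_l-C/(U(l+1))$. The sum of these losses is $O(1)$.

Adding the inequalities over $r\le l<j$ yields
$$\frac1{m_j}\ge\Big(\frac1U-B(t-s)-o(1)\Big)T=\Big(\frac2M-o(1)\Big)T.\tag{11}$$
This proves the first half of (8).

**Propagation of the supremum.** If $j^-=r$, then $\varepsilon j<r+1$, and so $j+1\le2(r+1)/\varepsilon$. By (10),
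$$\|Pv_j\|_\infty\le2\|h\|_\infty\le\frac{4D_0}{\varepsilon(j+1)T}.$$
Otherwise $j+1-j^-\ge(j+1)/2$, and (10) and (2) give $\|Pv_j\|_\infty\le4C_0M/((j+1)T)$. This completes the induction.

Now take $j=r'$ in (11) and let $U\downarrow u$ and $B\downarrow b$. This gives the bound on the mass. The pointwise bound follows by iterating (9), since $\sum_{l<n}(l+1)^{-1}\le1+T$. ∎

## B APPENDIX: Moments and Tails at a Single Site

### B.1 Proof of Proposition 2

Fix $\varepsilon\in(0,1/4)$. Start (4) from $v_0=\theta\mathbf 1_{\{0\}}$. Each $v_j(x)$ is a polynomial in $\theta$ with non-negative coefficients and no constant term. For $1\le j\le n$, write
$$Pv_{j-1}=\sum_{k\ge1}\theta^k\,W_j^{(k)}.$$

**The non-linear step.** The linear and quadratic coefficients of $g_j$ are $\mu_j=\mathbb E\xi_j\le 1$ and $\mathbb E\binom{\xi_j}2$. The latter tends to $\sigma^2/2$ uniformly in $j$. Moreover,
$$\sum_j(1-\mu_j)=\mathbb E\Big[\xi\sum_j\mathbf 1\{\xi>L_j\}\Big]\le\frac{\mathbb E\xi^2}{\sqrt T},$$
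so $\prod_j\mu_j\to1$. Discard the terms of $g_j$ of degree at least three and iterate (4). For large $n$, we obtain $W_j^{(1)}\ge(1-\varepsilon)p_j$ and, for all $k\ge2$,
$$W_j^{(k)}\ge(1-\varepsilon)\frac{\sigma^2}2\sum_{i=1}^{j-1}P^{j-i}\Big[\sum_{l=1}^{k-1}W_i^{(l)}W_i^{(k-l)}\Big].\tag{12}$$

**The aggregation step.** There are constants $R$, $\Lambda\ge2$ and $i_0\ge1/\varepsilon$ such that
$$\sum_{|y|\le R\sqrt i}p_{j-i}(x-y)\,p_i(y)^2\ge(1-\varepsilon)\frac A{2i}\,p_j(x)\tag{13}$$
whenever $i\ge i_0$, $j\ge\Lambda i$ and $|x|\le R\sqrt j$.

To see this, first use (2) and Chebyshev's inequality to choose $R$ such that, for large $i$,
$$\sum_{|y|\le R\sqrt i}p_i(y)\ge\frac12,\qquad\sum_{|y|\le R\sqrt i}p_i(y)^2\ge\Big(1-\frac\varepsilon2\Big)\frac A{2i}.$$
In (13) we have $|y|/\sqrt j\le R/\sqrt\Lambda$ and $i/j\le1/\Lambda$. The Gaussian density in (1) is uniformly continuous and bounded below on compact sets. Hence $p_{j-i}(x-y)\ge(1-\varepsilon/2)p_j(x)$ once $\Lambda$ and $i_0$ are large, which proves (13).

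**Induction on the order.** Set
$$\beta=(1-\varepsilon)^4(1-4\varepsilon)\,b,\qquad H=\frac{\log(2\Lambda)}{-\log(1-\varepsilon)},\qquad d_k=\log i_0+H\log k .$$
With the convention $0^0=1$, we claim that
$$W_j^{(k)}(x)\ge(1-\varepsilon)\big[\beta(\log j-d_k)_+\big]^{k-1}p_j(x)\tag{14}$$
for all $k\ge1$, $1\le j\le n$ and $|x|\le R\sqrt j$.

The case $k=1$ was noted above. Let $k\ge2$. We may assume $\log j>d_k$. Put
$$d'=d_k-\log(2\Lambda)=\log i_0+H\log((1-\varepsilon)k)\ge\log i_0 .$$
In (12), keep only the indices $l\in[\varepsilon k,(1-\varepsilon)k]$. There are at least $k-1-2\varepsilon k\ge(1-4\varepsilon)(k-1)$ of them, and each satisfies $d_l,d_{k-l}\le d'$. Also keep only the indices $i\in[e^{d'},j/\Lambda]$. The induction hypothesis and (13) give
$$W_j^{(k)}(x)\ge(1-\varepsilon)^4(1-4\varepsilon)\,b\,\beta^{k-2}p_j(x)\,(k-1)\sum_{e^{d'}\le i\le j/\Lambda}\frac{(\log i-d')^{k-2}}{i}.$$

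For these $i$ we have $1/i\ge(1-\varepsilon)/(i-1)$. Also, $j>2\Lambda$, so $\lfloor j/\Lambda\rfloor\ge j/(2\Lambda)$. Comparing each term with an integral over $[i-1,i]$, we bound the sum below by
$$(1-\varepsilon)\int_{e^{d'}}^{j/(2\Lambda)}\frac{(\log \tau-d')^{k-2}}{\tau}\,d\tau=(1-\varepsilon)\frac{(\log j-d_k)^{k-1}}{k-1}.$$
This proves (14).

Finally, compare the coefficients of $\theta^k$ in (5). For large $n$,
$$\sum_x\mathbb E\binom{\hat Z(x)}k\ge\mu_{n-1}\sum_xW_n^{(k)}(x)\ge\frac14\big[\beta(T-d_k)_+\big]^{k-1}.$$
For $k=\lceil aT\rceil$ we have $d_k=O(\log T)$, so the right side equals $(bT)^kn^{a\log(\beta/b)+o(1)}$. Letting $\varepsilon\downarrow0$ finishes the proof. ∎

### B.2 Proof of Corollary 1

For integers $z\ge1$, write $\nu(z)=\sum_x\mathbb P(\hat Z(x)=z)$ and $\zeta=z/(bT^2)$.

**Upper bound.** Given $\varepsilon\in(0,1)$, take $\theta=u/T$ with $1-\varepsilon<ub<1$. By Proposition 1 with $r=0$ and $r'=n$, the sum in (5) is at most $C\theta$. For $z\ge1$ we have $(1+\theta)^z-1\ge\theta(1+\theta)^{z-1}$. Hence, for large $n$ and all $z\ge1$,
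$$\sum_{z'\ge z}\nu(z')\le C(1+\theta)^{-z}\le Cn^{-(1-\varepsilon)\zeta}.\tag{15}$$
Since $\varepsilon$ is arbitrary, the upper bound follows.

**Lower bound.** Let $k=\lceil aT\rceil$. We have $\binom zk\le(ez/k)^k\le(bT)^k(e\zeta/a)^k$, so Proposition 2 implies
$$\sum_{z\ge1}\nu(z)(e\zeta/a)^k\ge n^{-o(1)}.\tag{16}$$

Fix $\delta\in(0,a)$. The function $\varphi(\zeta)=a+a\log(\zeta/a)-\zeta$ is negative except at $\zeta=a$. It tends to $-\infty$ at zero and is asymptotic to $-\zeta$ at infinity. Thus there is $c\in(0,1)$ such that $\varphi(\zeta)\le-2c(1+\zeta)$ whenever $|\zeta-a|\ge\delta$.

By (15) with $\varepsilon=c$, the terms of (16) with $|\zeta-a|\ge\delta$ sum to at most
$$C\sum_{z\ge1}(1+e\zeta/a)\,n^{-c(1+\zeta)}=O(T^2n^{-c}).$$
In each remaining term, $(e\zeta/a)^k\le Cn^{a+\delta}$. Therefore
$$\sum_{z\ge(a-\delta)bT^2}\nu(z)\ge n^{-a-\delta-o(1)}.$$
Replace $a$ by $a+\delta$ and let $\delta\downarrow0$. ∎

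## C APPENDIX: Lower Bounds

This appendix uses no assumption on $K$.

### C.1 A Truncated Second Moment

**Lemma 1 (Crowded sites with non-negligible probability).** *For $a\in(0,1]$ and $\delta\in(0,1)$,*
$$\mathbb P\big(N_n(a)\ge n^{1-a-\delta}\big)\ge n^{-1-3\delta-o(1)}.$$

*Proof.* Fix an integer $q\ge1/\delta$ and let $S=\{1/q,\dots,(q-1)/q\}$. Set
$$\varepsilon=\delta^2/8,\qquad\theta=\frac{1-\varepsilon}{bT},\qquad z=abT^2,\qquad r_s=\lfloor n^s\rfloor .$$
Let $\mathcal F_i$ be the history of the pruned process up to generation $i$. Let $v$ solve (4) from $v_0=\theta\mathbf 1_{\{0\}}$. For $s\in S$ define
$$\mathcal M_s(x)=\mathbb E\big[(1+\theta)^{\hat Z(x)}\mid\mathcal F_{n-r_s}\big]=\prod_w\big(1+v_{r_s}(X_w-x)\big),$$
where $w$ ranges over generation $n-r_s$ of the pruned process. Call $x$ *good* if
$$\hat Z(x)\ge z\qquad\text{and}\qquad\mathcal M_s(x)\le n^{a(1-s)+\delta}\ \text{ for all }s\in S.$$
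Let $\mathcal N$ be the number of good sites, so that $\mathcal N\le N_n(a)$.

**First moment.** Fix $s\in S$ and put
$$\kappa=\delta/2,\qquad\theta'=(1-\kappa)\theta,\qquad\gamma=\frac{\kappa}{1-s+\kappa s}\in[\kappa,1].$$
Let $v'$ solve (4) from $v'_0=\theta'\mathbf 1_{\{0\}}$, and consider
$$Y_x=(1+\theta')^{\hat Z(x)}\,\mathcal M_s(x)^\gamma\ge1 .$$
Conditioning on $\mathcal F_{n-r_s}$ shows that $\sum_x\mathbb E[Y_x-1]$ is the mass at index $n$ of the solution of (4) started at index $r_s$ from
$$h=(1+v'_{r_s})(1+v_{r_s})^\gamma-1 .$$

By Proposition 1 and (2), both $v_{r_s}$ and $v'_{r_s}$ have supremum $O(1/(r_sT))$. The same then holds for $h$, and $h\le(1+o(1))(v'_{r_s}+\gamma v_{r_s})$. The mass bound of Proposition 1 gives
$$\limsup\, bT\|h\|_1\le(1-\varepsilon)\Big[\frac{1-\kappa}{1-(1-\kappa)s}+\frac{\gamma}{1-s}\Big]=\frac{1-\varepsilon}{1-s}.$$
Proposition 1 therefore applies again, from $r_s$ to $n$, and yields $\sum_x\mathbb E[Y_x-1]\le C$.

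Suppose that $\hat Z(x)\ge z$ and $\mathcal M_s(x)>n^{a(1-s)+\delta}$. Then
$$\frac{\log Y_x}{T}\ge(1-\kappa)a+\gamma\big(a(1-s)+\delta\big)-\varepsilon-o(1)=a+\gamma(\delta-a\kappa s)-\varepsilon-o(1)\ge a+\frac{\delta^2}8-o(1).$$
By Markov's inequality, the expected number of such sites is at most $n^{-a-\delta^2/8+o(1)}$. Summing over $s\in S$ and using Corollary 1, we obtain
$$\mathbb E\mathcal N=n^{-a+o(1)}.\tag{17}$$

**Localization.** Let $\mathcal E$ be the event that, for each $s\in S\cup\{1\}$, every particle of generation $n$ lies within distance $T\sqrt{r_s}$ of its ancestor in generation $n-r_s$. The expected size of generation $n$ is one, and the steps are independent of the genealogy. A union bound and Hoeffding's inequality thus give $\mathbb P(\mathcal E^c)\le Ce^{-cT^2}$. Only $O(n^2)$ sites can be occupied, so $\mathbb E[\mathcal N^2;\mathcal E^c]$ is smaller than every power of $n$.

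Let $\hat Z^s(x)$ count the particles contributing to $\hat Z(x)$ whose ancestor in generation $n-r_s$ lies within distance $T\sqrt{r_s}$ of $x$. On $\mathcal E$ we have $\hat Z^s=\hat Z$.

**Second moment.** Let $s\in S$ and $|x-y|>2T\sqrt{r_s}$. Then $\hat Z^s(x)$ and $\hat Z^s(y)$ depend on disjoint sets of subtrees, so they are independent given $\mathcal F_{n-r_s}$. Moreover,
$$\mathbb P\big(\hat Z^s(y)\ge z\mid\mathcal F_{n-r_s}\big)\le(1+\theta)^{-z}\mathcal M_s(y).$$
If $y$ is good, the $\mathcal F_{n-r_s}$-measurable variable $\mathcal M_s(y)$ is at most $n^{a(1-s)+\delta}$. Hence
$$\mathbb P(x\text{ and }y\text{ good},\ \mathcal E)\le\mathbb P(\hat Z(x)\ge z)\;n^{-as+\delta+\varepsilon+o(1)}.\tag{18}$$

On $\mathcal E$, any two occupied sites are within distance $2T\sqrt n$. To such a pair assign the largest $s\in S$ with $|x-y|>2T\sqrt{r_s}$. If there is none, assign $s=0$; in that case (18) holds trivially. For each $x$, at most $n^{s+1/q+o(1)}$ sites $y$ are assigned the value $s$. Summing (18) and using Corollary 1 gives
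$$\mathbb E\mathcal N^2\le n^{-a+o(1)}\max_{0\le s\le1}n^{(1-a)s+1/q+\delta+\varepsilon}\le n^{1-2a+3\delta+o(1)}.\tag{19}$$

The variable $\mathcal N$ vanishes outside $G_n$, and $\mathbb P(G_n)$ has order $1/n$. By (17) and (19),
$$\mathbb E[\mathcal N\mid G_n]=n^{1-a+o(1)},\qquad\mathbb E[\mathcal N^2\mid G_n]\le n^{2-2a+3\delta+o(1)}.$$
The Paley–Zygmund inequality gives $\mathbb P(\mathcal N\ge n^{1-a-\delta}\mid G_n)\ge n^{-3\delta-o(1)}$. Multiplying by $\mathbb P(G_n)$ proves the lemma. ∎

### C.2 Independent Subtrees

**Lemma 2 (Crowded sites with high probability).** *For $a\in(0,1)$ and $\eta>0$,*
$$\mathbb P\big(N_n(a)\ge n^{1-a-\eta}\mid G_n\big)\to1 .$$

*Proof.* Choose $\delta\in(0,1/11)$ so small that $a'=a/(1-11\delta)\le1$ and $(1-5\delta)(1-a'-\delta)>1-a-\eta$. Put $m=\lfloor n^{1-5\delta}\rfloor$.

Call a particle of generation $n-m$ *successful* if at least $m^{1-a'-\delta}$ sites each carry at least $a'b(\log m)^2$ of its descendants in generation $n$. For large $n$, one successful particle implies $N_n(a)\ge n^{1-a-\eta}$.

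Given the first $n-m$ generations, the particles of generation $n-m$ are successful independently. By Lemma 1, each has success probability at least $m^{-1-3\delta-o(1)}$. By (3), given $G_{n-m}$ there are at least $n^{1-\delta}$ such particles with probability tending to one. Since
$$n^{1-\delta}\,m^{-1-3\delta-o(1)}\ge n^{\delta-o(1)}\to\infty,$$
some particle is successful with probability tending to one given $G_{n-m}$. By (3), the same holds given $G_n$. ∎

## D APPENDIX: Proofs of Theorems 1 and 2

### D.1 Upper Bound for the Unpruned Process

**Lemma 3 (Few sites above a given level).** *Suppose $K>0$ and $0<u<\min\{1/b,K^2/p_*\}$. For every $\lambda>0$ and $\eta>0$,*
$$\mathbb P\Big(\#\{x:Z_n(x)\ge\lambda T^2\}\ge n^{1-u\lambda+\eta}\ \Big|\ G_n\Big)\to0 .$$

*Proof.* Since $up_*<K^2$, we can choose $\rho>0$ and $\varepsilon>0$ such that
$$K\sqrt\rho>1,\qquad K_1:=(1+\varepsilon)up_*\sqrt\rho<K.$$
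Put $J=\lceil T^2\rceil$ and $\theta=u/T$. In this proof we modify the pruning by taking $L_j=\rho T^2$ for $j<J$. For $j\ge J$ we keep $L_j=(j+1)\sqrt T$.

**The pruning is rarely active.** Each generation has expected size one. The probability that any family is deleted is therefore at most
$$\sum_{j<n}\mathbb P(\xi>L_j)\le J\,n^{-1-c}+n\,e^{-cT^{5/4}}=o(1/n).$$
Thus $\hat Z=Z_n$ with probability tending to one, given $G_n$.

**The last $J$ generations.** Let $0\le y\le(1+\varepsilon)p_*\theta$ and $k\le\rho T^2$. Then $ky\le K_1\sqrt k$. Since $\mathbb E[\xi^2e^{K_1\sqrt\xi}]<\infty$, inequality (6) gives
$$g_j(y)\le y+Cy^2\qquad\text{for }j<J\text{ and }0\le y\le(1+\varepsilon)p_*\theta.\tag{20}$$

Start (4) from $v_0=\theta\mathbf 1_{\{0\}}$. We claim that $v_j\le(1+\varepsilon)\theta p_j$ for all $j\le J$, where $p_0=\mathbf 1_{\{0\}}$. Suppose that this holds for all indices $i<j$. By (2),
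$$\|Pv_i\|_\infty\le(1+\varepsilon)\theta\min\{p_*,\,C_0/(i+1)\}\qquad(i<j).$$
Hence (20) applies at each of these steps, and
$$v_j\le\exp\Big(C\theta\sum_{i<j}\frac1{i+1}\Big)\theta p_j\le\Big(1+O\Big(\frac{\log T}T\Big)\Big)\theta p_j .$$
This proves the claim for large $n$. It also shows that $\limsup T\|v_J\|_1\le u$ and $\|v_J\|_\infty=O(1/(JT))$.

**The earlier generations.** The maps $g_j$ with $j\ge J$ are unchanged. Proposition 1 therefore applies with $r=J$, $r'=n$, $s=0$ and $t=1$, and gives $\|v_n\|_1=O(1/T)$. By (5),
$$\sum_x\mathbb P\big(\hat Z(x)\ge\lambda T^2\big)\le n^{-u\lambda+o(1)}.$$
Divide by $\mathbb P(G_n)$ and apply Markov's inequality. ∎

If $K>0$ and $\lambda>\max\{b,p_*/K^2\}$, we may choose $u$ and $\eta$ in Lemma 3 with $1-u\lambda+\eta<0$. Hence
$$\mathbb P(V_n\ge\lambda T^2\mid G_n)\to0\qquad\text{for every }\lambda>\max\{b,\,p_*/K^2\}.\tag{21}$$

### D.2 One Large Family

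**Lemma 4 (Contribution of the last generation).** *Let $K<\infty$ and $0<\lambda<p_*/K^2$, where $p_*/0=\infty$. Then $\mathbb P(V_n\ge\lambda T^2\mid G_n)\to1$ along a subsequence. If the lower limit defining $K$ is a limit, the convergence holds along the full sequence.*

*Proof.* Choose $K<K'<K''$ with $\lambda<p_*/(K'')^2$. There are infinitely many $k$ with $\mathbb P(\xi\ge k)\ge e^{-K'\sqrt k}$. For each of them take $n=\lceil e^{K''\sqrt k}\rceil$. If $K$ is a limit, the inequality holds for all large $k$, and we instead take $k=\lfloor(T/K'')^2\rfloor$ for every large $n$. In both cases,
$$k\sim(T/K'')^2,\qquad\mathbb P(\xi\ge k)\ge n^{-K'/K''+o(1)}.$$

Apply (3) with $m=1$ and $\eta<1-K'/K''$. Given $G_{n-1}$, with probability tending to one some particle of generation $n-1$ has at least $k$ children. Select the first such particle in a fixed ordering. The steps of its children are independent of this selection. By the law of large numbers, $(p_*-o(1))k$ of its first $k$ children take one fixed most likely step, with probability tending to one. For large $n$ this number exceeds $\lambda T^2$. By (3), we may replace the conditioning on $G_{n-1}$ by conditioning on $G_n$. ∎

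### D.3 Conclusion of the Proofs

*Proof of Theorem 1.* Part 1 follows from Lemma 2 with $a$ close to one.

If $K\ge K_c$, then $p_*/K^2\le b$. Part 1 and (21) then give $V_n/T^2\to b$. If $K<K_c$, Lemma 4 applies with some $\lambda>b$, so this convergence fails. This proves Part 2.

Under the hypotheses of Part 3 we have $p_*/K^2>b$. The upper bound is (21), and the matching lower bound is Lemma 4. ∎

*Proof of Theorem 2.* The lower bound is Lemma 2. Since $K\ge K_c$, Lemma 3 holds for every $u\in(0,1/b)$. Taking $\lambda=ab$ and letting $u\uparrow1/b$ gives the upper bound. ∎
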